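# The Price of Risk Aversion in Non-Stationary Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-averse agent cares about the distribution of the losses it actually incurs. We determine how well the risk of this distribution can be controlled when the arms change over time. A continuous risk measure admits vanishing regret if and only if it is a monotone function of an expected utility. Two arms and one change-point rule out every other criterion. For Lipschitz risk measures we then study the *price*, the best achievable ratio to the risk of the best arm. The price is the same with finitely many changes and known arm distributions as with arbitrary loss sequences, bandit feedback and a switching comparator. It is at most $e/(e-1)$ for every optimized certainty equivalent, and this constant is tight for $\mathrm{CVaR}_\alpha$ as $\alpha\to0$. Over coherent risk measures of tail depth $\alpha$, its worst case is $(\log\frac1\alpha)^{1/2+o(1)}$. Finally, the value-at-risk of the best arm at level $\alpha$ can be matched at the level $\beta\sim\sqrt{2\alpha}$ solving $\alpha=\beta+(1-\beta)\ln(1-\beta)$, and at no smaller level.

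## I. Introduction

In clinical trials and in finance, rare bad outcomes matter and the available options change over time. Each difficulty is well understood on its own. For the mean, changing arms can be tracked at a near-optimal rate, even against an oblivious adversary and without knowing the number of switches [2], [3]. For stationary arms, one can learn to optimize many functionals of the empirical distribution of outcomes [4], [5].

Alami, Mahfoud and Achab [1] combine the two difficulties for piecewise-stationary Bernoulli arms with detectable changes. Following [6], their regret adds up the risks of the arms pulled in each round. This sum does not control the risk of the outcomes that the agent experiences (Remark 1). We study that *realized* risk.

The closest earlier work is by Even-Dar, Kearns and Wortman [7]. They proved that vanishing regret is impossible for the Sharpe ratio and for mean-variance, and gave algorithms for modified criteria. Work on global costs gives sufficient conditions for vanishing regret, or relaxes the benchmark [8], [9]. Competitive ratios are known for norms of accumulated vector costs [10], but they grow with the dimension, which here would be the horizon. Chen, Shen, Deng and Lei [11] keep an empirical CVaR below a prescribed target under adversarial data. To our knowledge, neither a characterization of the learnable risk measures nor a tight guarantee relative to the best arm was known.

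*a) Notations:* We write $[n]=\{1,\dots,n\}$, and $\Delta_A$ for the probability simplex. A law on $[0,1]$ is identified with its CDF. The CDFs form a compact convex subset $\mathcal F$ of $H=L^2[0,1]$, of diameter 1, on which the norm $\|\cdot\|$ induces weak convergence. The Wasserstein distance is $\|F-G\|_1\le\|F-G\|$.

*b) Key Contributions:*

- We reduce adversarial bandits to planning with known distributions. It follows that the price does not depend on the feedback model (Theorems 1 and 2).
- We characterize all continuous criteria that admit vanishing regret (Theorem 3).
- We give upper and lower bounds for CVaR, coherent risk measures and value-at-risk, matching in the senses stated in the abstract (Theorems 4–6). The upper bounds need no assumption on gaps, detectability or the number of changes.

## II. A Review on Non-Stationarity and Realized Risk in Multi-Armed Bandits

### A. Non-Stationary Bandits

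An environment with $A\ge2$ arms and known horizon $T$ is an array $(F_{a,t})$ of elements of $\mathcal F$, fixed in advance. The losses $X_{a,t}\sim F_{a,t}$ are independent. Point masses are allowed, so oblivious adversarial sequences are included. A *change-point* is a round at which the law of some arm changes.

In round $t$, a *bandit learner* pulls an arm $A_t$ and sees only $X_{A_t,t}$. An *informed learner* is also told $F_{1,t},\dots,F_{A,t}$ before choosing. All our lower bounds hold for informed learners.

Let $\widehat F_T$ be the empirical CDF of the incurred losses, and let $\bar F_T=\frac1T\sum_tF_{A_t,t}$. By orthogonality of martingale increments, every learner satisfies
$$\mathbb E\big(\widehat F_T(x)-\bar F_T(x)\big)^2\le 1/T\quad\text{for all }x,\qquad\text{hence}\qquad \mathbb E\|\widehat F_T-\bar F_T\|\le T^{-1/2}.\tag{1}$$

### B. Risk Measures

A risk measure is a function $\rho:\mathcal F\to\mathbb R$, to be minimized.

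**Assumption 1.** $\rho\ge0$, and $|\rho(F)-\rho(G)|\le L\|F-G\|_1$ for all $F,G$.

**Example 1** (Optimized certainty equivalents [12]). Let $\ell:[-1,1]\to\mathbb R$ be convex, nondecreasing and $L$-Lipschitz, with $\ell(0)=0$ and $\ell(y)\ge y$. Set
$$\rho(F)=\min_{b\in[0,1]}\Big\{b+\int\ell(x-b)\,dF(x)\Big\}.$$
The choice $\ell(y)=y_+/\alpha$ gives $\mathrm{CVaR}_\alpha$, the mean of the worst $\alpha$-fraction of losses. In that case the minimum may be taken over all $b\ge0$. The choice $\ell(y)=y+\theta y^2$ with $0\le\theta\le\frac12$ gives the mean plus $\theta$ times the variance.

**Example 2** (Coherent risk measures). The class $\mathcal R_\alpha$ of tail depth $\alpha$ consists of the functionals
$$\rho(F)=\sup_{w\in\mathcal W}\int\mathrm{CVaR}_s(F)\,w(ds),$$
where $\mathcal W$ is a nonempty set of probability measures on $[\alpha,1]$. They satisfy Assumption 1 with $L=1/\alpha$. If $\mathcal W$ is a singleton, $\rho$ is called *spectral*. By Kusuoka's theorem [13], every continuous law-invariant coherent risk measure has this form with $(0,1]$ in place of $[\alpha,1]$.

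**Example 3** (Value-at-risk). $\mathrm{VaR}_\alpha(F)=\min\{x:F(x)\ge1-\alpha\}$. This functional is not continuous.

### C. Combining Non-Stationarity & Realized Risk

For a sequence of arms $\mathbf a=(a_1,\dots,a_T)$, let $F^{\mathbf a}=\frac1T\sum_tF_{a_t,t}$. We compare $\rho(\widehat F_T)$ with
$$\rho^\star_S=\min\{\rho(F^{\mathbf a}):\mathbf a\text{ switches arms at most }S\text{ times}\}.$$
Thus $\rho_0^\star$ is the risk of the best fixed arm. With $K$ change-points, $S=A(K+1)$ already gives the minimum over all sequences, since pulls can be reordered within a stationary segment.

**Remark 1.** Suppose that in the first $\alpha T$ rounds arm 1 has constant loss $b<1$ and arm 2 has Bernoulli$(\alpha)$ loss, and that all later losses are 0. In those rounds the two arms have $\mathrm{CVaR}_\alpha$ equal to $b$ and $1$. So always pulling arm 1 has zero regret in the sense of [1]. Its realized CVaR is $b$, while $\rho_0^\star\le\alpha$. The ratio can be arbitrarily close to $1/\alpha$.

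**Definition 1.** For $c\ge1$, consider the guarantee
$$\limsup_{T\to\infty}\ \sup_{\text{environments}}\big[\mathbb E\rho(\widehat F_T)-c\,\rho_S^\star\big]\le0.\tag{2}$$

- The ratio $c$ is *weakly attainable* if, for all fixed $A$ and $K$, informed learners achieve (2) with $S=0$ over environments with at most $K$ change-points.
- It is *strongly attainable* if, for all fixed $A$ and all $S=o(T/\log^2T)$, bandit learners achieve (2) over all environments.

The *price* $\kappa(\rho)$ is the infimum of the weakly attainable ratios.

## III. A Forecasting Approach to Non-Stationarity

Our learner does not try to detect changes. It forecasts the laws of the arms and hands the forecasts to a rule that treats them as correct.

*a) Planners:* A planner receives $G_t=(G_{a,t})_a\in\mathcal F^A$ in round $t$. It returns $p_t^\omega\in\Delta_A$, a measurable function of $G_1,\dots,G_t$ and of a random seed $\omega\in\Omega$. Put
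$$\Pi^\omega=\frac1T\sum_{t,a}p^\omega_{t,a}G_{a,t},\qquad G^{\mathbf a}=\frac1T\sum_tG_{a_t,t}.$$
The planner is *$(c,\eta)$-competitive* if $\mathbb E_\omega\rho(\Pi^\omega)\le c\,\rho(G^{\mathbf a})+\eta$ for every deterministic input and every sequence $\mathbf a$.

*b) Forecasts:* We use defensive forecasting and forecast hedging [14], [15], with tests indexed by downstream decisions as in [16]. A randomized planner is competitive only on inputs that do not depend on its seed. We therefore test against all seeds at once, and learn only from forced exploration.

Let $\mathcal D$ be the family of dyadic intervals contained in $[T]$, and let $D=\lfloor\log_2T\rfloor+1$. Each round lies in at most $D$ of these intervals. Each subinterval of $[T]$ is a disjoint union of at most $2D$ of them.

Given $G_1,\dots,G_{t-1}$ and a candidate $G$ for $G_t$, define a linear map from $H^A$ to the Hilbert space $L^2(\Omega;H)\oplus(H^A)^{\mathcal D}$ by
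$$\Phi_t^G e=\Big(\big(\textstyle\sum_ap^\omega_{t,a}(G)\,e_a\big)_{\omega\in\Omega},\ \big(\mathbb I\{t\in I\}\,e\big)_{I\in\mathcal D}\Big).$$
Its squared operator norm is at most $1+D\le2D$.

> **Algorithm 1** (input: a planner and an exploration rate $\gamma\in(0,1]$).
> Draw a seed $\omega$ and set $Z_0=0$. For $t=1,\dots,T$:
>
> 1. Draw $G_t$ from a finitely supported distribution on $\mathcal F^A$, computed without using the drawn seed, such that
> $$\mathbb E_G\langle Z_{t-1},\Phi_t^G(F-G)\rangle\le1\quad\text{for all }F\in\mathcal F^A.\tag{3}$$
> 2. With probability $1-\gamma$, pull $A_t\sim p_t^\omega$ and set $\tilde e_t=0$.
> 3. Otherwise pull a uniformly random arm $A_t$ and set $\tilde e_{t,a}=\frac A\gamma\,\mathbb I\{a=A_t\}\big(\mathbb I\{X_{a,t}\le\cdot\}-G_{a,t}\big)$.
> 4. Set $Z_t=Z_{t-1}+\Phi_t^{G_t}\tilde e_t$.

Throughout the paper,
$$\varepsilon_S=\gamma+6AD\sqrt{\frac{S+1}{\gamma T}}.$$
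The choice $\gamma=(A^2D^2(S+1)/T)^{1/3}$, when it is at most 1, gives $\varepsilon_S=7\gamma$. This tends to 0 if $A$ is fixed and $S=o(T/\log^2T)$.

**Theorem 1** (From planning to bandits). *Step 1 is always feasible. In every environment, the forecasts $(G_t)$ are independent of $\omega$, and every fixed $\mathbf a$ with at most $S$ switches satisfies*
$$\mathbb E\|\widehat F_T-\Pi^\omega\|\le\varepsilon_S,\qquad\mathbb E\|G^{\mathbf a}-F^{\mathbf a}\|\le\varepsilon_S.\tag{4}$$
*Under Assumption 1, a $(c,\eta)$-competitive planner therefore gives*
$$\mathbb E\rho(\widehat F_T)\le c\,\rho_S^\star+\eta+(1+c)L\varepsilon_S.$$

## IV. The Price of a Risk Measure

### A. Three Planners

*a) Certainty equivalents:* For $\ell$ as in Example 1, put
$$P(b)=b+\ell(-b),\qquad h(b,x)=\ell(x-b)-\ell(-b),\qquad g_t(b)=\frac1T\min_a\int h(b,x)\,dG_{a,t}(x).$$
The seed is a number $z\in[0,1]$ with density $e^z/(e-1)$, as in randomized ski rental and TCP acknowledgment [17]. In round $t$, let $b_t$ be the largest minimizer of $zP(b)+\sum_{s\le t}g_s(b)$ over $[0,1]$. Play an arm attaining $g_t(b_t)$.

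*b) Coherent risk measures:* Let $\rho\in\mathcal R_\alpha$ and $m=\lfloor\log_2(1/\alpha)\rfloor+1$. For $j\in[m]$, put $s_j=2^{j-1}\alpha$ and $C_j=\mathrm{CVaR}_{s_j}$. On $\mathbb R_+^m$ define
$$N(z)=\sup_{w\in\mathcal W}\sum_jw([s_j,2s_j))\,z_j.$$
Since $C_j/2\le\mathrm{CVaR}_s\le C_j$ for $s\in[s_j,2s_j)\cap(0,1]$,
$$\rho(F)\le N(C_1(F),\dots,C_m(F))\le2\rho(F).\tag{5}$$
Delete the coordinates on which $N$ does not depend, which only decreases $m$. Then $N$ is a monotone norm with $N(1,\dots,1)=1$.

As in Lozanovskii's factorization [18], let $z^\circ$ maximize $\prod_jz_j$ over $\{z\ge0:N(z)\le1\}$. Put $k=\sqrt{m\ln(2m)}$ and $R=\lceil10(k+2)\rceil$. A *profile* is a vector $z=kz^\circ+q$, where $N(q)\le1$ and each $q_j$ is a nonnegative integer multiple of $kz_j^\circ$.

The planner runs in stages, with guesses $\lambda=2^i/(\alpha T)$ for $i=0,1,\dots$ in turn. Within a stage, the *load* of arm $a$ under profile $z$ is the vector
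$$y_{t,j}(z,a)=\frac1{Ts_j\lambda z_j}\int(x-\lambda z_j)_+\,dG_{a,t}(x),\qquad j\in[m].$$
We combine an exponential potential [19], $\Psi(Y)=\sum_j(10/9)^{Y_j}$, with weighted majority [20] over profiles. A stage starts with recorded load $Y=0$ and weight 1 on every profile. It lasts $R$ epochs, unless the horizon ends first. Each epoch runs as follows.

1. Every profile starts a simulation from the current recorded load $Y^0$. In each round it chooses the arm whose load, added to its simulated load, minimizes $\Psi$. It *fails* in the first round where this minimum exceeds $\Psi(Y^0)+m/R$.
2. At the start of the epoch, the planner samples one profile in proportion to the weights. It plays that profile's arms and records their loads, up to but excluding the round where that profile fails.
3. In that round the planner plays any arm and records no load. It halves the weight of every profile that has failed so far in this epoch, including in this round. The epoch then ends.

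*c) Value-at-risk:* For $\alpha\in(0,1)$, let $\beta=\beta(\alpha)$ be the unique solution in $(0,1)$ of
$$\alpha=\beta+(1-\beta)\ln(1-\beta).$$
Put $r=1-\beta$, so that $1-\alpha=r+r\ln(1/r)$. Let $v\in[r,1]$ have density $1/(v\ln(1/r))$, the log-uniform law used in robust pricing [21]. The planner returns as $p_t$ the law of the arm whose $v$-quantile under $G_t$ is smallest, with ties broken by index.

### B. Upper and Lower Bounds

**Theorem 2** (One price for all models). *Under Assumption 1, a ratio is weakly attainable if and only if it is strongly attainable.*

**Theorem 3** (Vanishing regret). *For continuous $\rho:\mathcal F\to\mathbb R$, the following are equivalent.*

1. *Informed learners achieve (2) with $c=1$ and $S=0$ over two-armed environments with at most one change-point.*
2. *$\rho(F)=\phi(\int u\,dF)$ for some continuous $u:[0,1]\to\mathbb R$ and some nondecreasing $\phi$.*
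3. *The ratio $c=1$ is strongly attainable.*

**Remark 2.** If $\rho$ also assigns risk $x$ to the constant loss $x$, statement 2 makes it a quasi-arithmetic mean. By Nagumo's theorem [22], the only such means that commute with translations are the expectation and the entropic risks $\theta^{-1}\ln\int e^{\theta x}dF$. Among the usual risk measures, Theorem 3 thus singles out the criterion used by Maillard [23].

**Theorem 4** (CVaR and certainty equivalents). *For every $\rho$ in Example 1, Algorithm 1 with planner (a) satisfies, in every environment,*
$$\mathbb E\rho(\widehat F_T)\le\frac e{e-1}\,\rho_S^\star+3L\varepsilon_S.$$
*Conversely, for $\alpha\in(0,1)$, two arms and one change-point already force*
$$\kappa(\mathrm{CVaR}_\alpha)\ge\frac e{e-1}\Big(1-\alpha-\alpha\ln\frac1\alpha\Big).$$

**Theorem 5** (Coherent risk measures). *There are universal constants $c_1,c_2>0$ such that the following holds for $m=\lfloor\log_2(1/\alpha)\rfloor+1$. For every $\rho\in\mathcal R_\alpha$, Algorithm 1 with planner (b) satisfies, in every environment,*
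$$\mathbb E\rho(\widehat F_T)\le c_1\sqrt m\,\ln^{3/2}(2m)\,\big(\rho_S^\star+\varepsilon_S/\alpha\big).$$
*Conversely, some spectral $\rho\in\mathcal R_\alpha$ has $\kappa(\rho)\ge c_2\sqrt{m/\ln(2m)}$.*

**Theorem 6** (Value-at-risk). *Let $v_S^\star$ denote $\rho_S^\star$ for $\rho=\mathrm{VaR}_\alpha$, and let $\beta=\beta(\alpha)$. For $0<\delta<1-\beta$, Algorithm 1 with planner (c) satisfies, in every environment,*
$$\mathbb P\big(\mathrm{VaR}_{\beta+\delta}(\widehat F_T)>v_S^\star+\delta\big)\le\frac{2\varepsilon_S}{\beta\delta^2}.$$
*Conversely, for each $\beta'\in(0,\beta)$ there are $A$, $n$ and $\delta>0$ with the following property. For every large multiple $T$ of $n$ and every informed learner, some $A$-armed environment with fewer than $n$ change-points gives*
$$\mathbb P\big(\mathrm{VaR}_{\beta'}(\widehat F_T)\ge v_0^\star+\delta\big)\ge0.9.$$

### C. Proof Sketch

*Step 1: Removing the statistical problem.* Condition (3) keeps the accumulated forecast error small, both on the planner's choices and on every dyadic interval. Only the planning problem remains.

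*Step 2: The obstruction.* Which of two arms is better today can depend on the losses with which it will later be pooled. Vanishing regret forces the ranking to be independent of those losses. This is a form of the von Neumann–Morgenstern independence axiom.

*Step 3: Its cost.* For CVaR, the planner must guess the final tail threshold, which is a rent-or-buy problem. For a coherent risk measure it must guess $m$ thresholds, but about $e^{\sqrt{m\ln m}}$ profiles suffice. For value-at-risk, choosing a quantile resembles posting a price to an unknown buyer.

### D. Detailed Proofs

#### 1) Proof of Theorem 1

*Feasibility.* Let $g(G)=(\Phi_t^G)^*Z_{t-1}$. Its norm is at most $B=1+\sqrt{2D}\,\|Z_{t-1}\|$. Run $n=\lceil AB^2\rceil$ steps of projected gradient ascent [24] on $\mathcal F^A$:
$$G^{i+1}=\mathrm{proj}\big(G^i+\tau g(G^i)\big),\qquad\tau=\sqrt{A/n}\,/B.$$
For any $F\in\mathcal F^A$, telescoping $\|G^i-F\|^2$ gives
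$$\frac1n\sum_{i=1}^n\langle g(G^i),F-G^i\rangle\le\frac A{2\tau n}+\frac{\tau B^2}2\le1.$$
So the uniform distribution on $G^1,\dots,G^n$ satisfies (3).

*Independence.* The forecasts depend only on the draws in Step 1, the exploration coins and arms, and the losses of the explored arms. None of these involves the drawn seed.

*Accuracy.* Let $e_t=(F_{a,t}-G_{a,t})_a$. Given the past and $G_t$, the vector $\tilde e_t$ has mean $e_t$ and second moment at most $A^2/\gamma$. Expanding $\|Z_t\|^2$ and using (3),
$$\mathbb E\|Z_T\|^2\le T(2+2DA^2/\gamma)\le4DA^2T/\gamma.$$
Let $W=\sum_t\Phi_t^{G_t}e_t$. Then $Z_T-W$ is a sum of martingale increments, with second moment at most $2DA^2T/\gamma$. Hence $\mathbb E\|W\|\le4A\sqrt{DT/\gamma}$.

Partition $[T]$ into at most $2D(S+1)$ dyadic intervals on each of which $\mathbf a$ is constant. Cauchy–Schwarz, applied to the second component of $W$, gives
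$$T\|F^{\mathbf a}-G^{\mathbf a}\|\le\sqrt{2D(S+1)}\,\|W\|.$$
This proves the second bound in (4).

Next let $Q^\omega=\frac1T\sum_{t,a}p^\omega_{t,a}F_{a,t}$. The first component of $W$ is the function $\omega\mapsto T(Q^\omega-\Pi^\omega)$. By independence, $\mathbb E\|Q^\omega-\Pi^\omega\|\le\mathbb E\|W\|/T$. Exploration moves the conditional CDF of each incurred loss by at most $\gamma$, so the martingale argument of (1) gives $\mathbb E\|\widehat F_T-Q^\omega\|\le\gamma+T^{-1/2}$. This proves the first bound in (4).

For the last claim, fix $\mathbf a$ attaining $\rho_S^\star$. Apply the planner's guarantee conditionally on the forecasts, and then use (4) and Assumption 1. ∎

#### 2) Proof of Theorem 2

Strong attainability clearly implies weak attainability. Conversely, let $c$ be weakly attainable. By Theorem 1, it suffices to build $(c,o(1))$-competitive planners. Fix $A$ and $\delta>0$. Take a finite set $\mathcal N\subset\mathcal F^A$ that approximates every element within $\delta$ in each coordinate, and an integer $n>|\mathcal N|$.

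*An $n$-round planner.* Simulate the informed learner on $n$ long segments of equal length, with arms indexed by $[A]^n$. In segment $i$, the arm $(a_1,\dots,a_n)$ has law $G_{a_i,i}$. Return as $p_i$ the empirical distribution of the $i$-th coordinate of the arms pulled in that segment. Fixed arms of the simulation correspond to sequences $\mathbf a$. So by (1) and (2), this planner is $(c,\delta)$-competitive once the segments are long enough.

*A $T$-round planner.* Replace each $G_t$ by its approximation in $\mathcal N$. Group the successive occurrences of each element of $\mathcal N$ into batches of size $B=\lceil T/(n-|\mathcal N|)\rceil$. When a batch opens, submit its element to the $n$-round planner, and use the answer for the whole batch. At most $T/B+|\mathcal N|\le n$ batches open.

For the analysis, append fictitious rounds so that there are exactly $n$ full batches. This moves each pooled CDF by at most $1-T/(nB)\le|\mathcal N|/n+n/T$. On the completed input, both planners have the same $\Pi^\omega$.

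Any arm sequence can be reordered, among the occurrences of each element of $\mathcal N$, so that at most $A|\mathcal N|$ batches contain more than one arm. Its pooled CDF is therefore within $A|\mathcal N|/n$ of that of a sequence that is constant on batches. Thus the $T$-round planner is $(c,\eta)$-competitive with
$$\eta=\delta+(1+c)L\Big(\delta+\frac{(A+1)|\mathcal N|}n+\frac nT\Big).$$
Let $T\to\infty$, then $n\to\infty$, then $\delta\to0$, and diagonalize. ∎

#### 3) Proof of Theorem 3

Statement 3 clearly implies statement 1. Assume statement 2. The planner that minimizes $\int u\,dG_{a,t}$ in each round has $\rho(\Pi)\le\rho(G^{\mathbf a})$ for all $\mathbf a$. Since $\rho$ is bounded and uniformly continuous, (4) gives statement 3.

Now assume statement 1. If $\rho$ is constant, statement 2 is trivial. Otherwise fix $G_0,G_1\in\mathcal F$ with $\rho(G_0)<\rho(G_1)$.

*A necessary inequality.* We use a two-phase instance, as in [7]. Fix $F_0,F_1\in\mathcal F$ and $\lambda\in(0,1)$, and put $\Delta=F_1-F_0$. The two arms have laws $F_0$ and $F_1$ for $\lfloor\lambda T\rfloor$ rounds. Afterwards both have law $G$.

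The fraction of first-phase rounds spent on $F_1$ has a law that does not depend on $G$. Along a subsequence of horizons, it converges in law to some $P_\lambda\in[0,1]$. By (1) and statement 1,
$$\mathbb E\rho(Y+\lambda P_\lambda\Delta)\le\min\{\rho(Y),\rho(Y+\lambda\Delta)\}\quad\text{for all }Y\in\lambda F_0+(1-\lambda)\mathcal F.\tag{6}$$

*Monotonicity in every direction.* Let $C\subset\mathcal F$ be the convex hull of a finite set containing $G_0$ and $G_1$, and let $V$ be the span of $C-C$. Convolve $\rho$ with a smooth probability density on $V$ supported in the ball of radius $\eta$. The result $\rho_\eta$ is smooth on the convex set $C_\eta$ of points of $C$ at distance more than $\eta$ from its relative boundary.

Let $\mathcal K$ be the set of directions in $V$ along which $\rho$ is nondecreasing throughout $C$. By continuity of $\rho$,
$$\mathcal K=\{\Delta\in V:\partial_\Delta\rho_\eta\ge0\text{ on }C_\eta\text{ for all }\eta>0\}.$$
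So $\mathcal K$ is a closed convex cone.

Take $F_0,F_1\in C$ and $Y\in C_\eta$. For small $\lambda$, the closed $\eta$-ball around $Y$ in the affine hull of $C$ lies in $\lambda F_0+(1-\lambda)C$. Both inequalities in (6) can then be averaged over this ball, so they hold for $\rho_\eta$ at $Y$. Taylor expansion gives
$$\mathbb E[P_\lambda]\,\partial_\Delta\rho_\eta(Y)\le O(\lambda),\qquad-(1-\mathbb E[P_\lambda])\,\partial_\Delta\rho_\eta(Y)\le O(\lambda).$$
The number $\mathbb E[P_\lambda]$ depends on neither $Y$ nor $\eta$. If it is at least $\frac12$ along some sequence $\lambda\to0$, the first inequality gives $-\Delta\in\mathcal K$. Otherwise the second gives $\Delta\in\mathcal K$. Hence $\mathcal K\cup(-\mathcal K)=V$.

*An affine index.* Since $G_0-G_1\notin\mathcal K$, separation gives a nonzero linear form $U$ with $\mathcal K\subseteq\{U\ge0\}$. If $U(\Delta)>0$, then $-\Delta\notin\mathcal K$, so $\Delta\in\mathcal K$. As $\mathcal K$ is closed, $\mathcal K=\{U\ge0\}$. Viewing $U$ as an affine function on $C$, we obtain
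$$U(F)\le U(G)\ \Longrightarrow\ \rho(F)\le\rho(G).\tag{7}$$
Normalize so that $U(G_0)=0$ and $U(G_1)=1$. Any affine function satisfying (7) has its half-space of nondecreasing directions inside $\mathcal K$, so the normalized $U$ is unique.

The functions obtained from different sets $C$ are therefore consistent. They define an affine $U$ on $\mathcal F$ satisfying (7). Thus $\rho=\phi\circ U$ with $\phi$ nondecreasing.

*Continuity of $U$.* Suppose that $F_n\to F$ and $U(F_n)\ge U(F)+\epsilon$ for all $n$, with $\epsilon>0$. Fix $\theta\in(0,1)$. For $G$ on the segment $[G_0,G_1]$, put $v=(1-\theta)U(G)+\theta U(F)$. Then
$$\phi(v)\le\phi(v+\theta\epsilon)\le\rho\big((1-\theta)G+\theta F_n\big)\longrightarrow\phi(v).$$
So $\phi$ is constant on $[\theta U(F),\,1-\theta+\theta U(F)]$. Letting $\theta\to0$, it is constant on $(0,1)$. Continuity of $\rho$ on $[G_0,G_1]$ then gives $\rho(G_0)=\rho(G_1)$, a contradiction. The case $U(F_n)\le U(F)-\epsilon$ is symmetric.

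Hence $U$ is continuous. Let $u(x)$ be its value at the point mass at $x$. Finitely supported laws are dense, so $U(F)=\int u\,dF$. ∎

#### 4) Proof of Theorem 4

*Upper bound.* We have $\rho(F)=\min_b\{P(b)+\int h(b,x)\,dF\}$. The function $P$ is convex and nonnegative with $P(0)=0$. The function $h$ is nonnegative, and it is nonincreasing in $b$ because $\ell$ is convex. So each $g_t$ is nonnegative and nonincreasing, and therefore $b_1\le\dots\le b_T$.

Let $V_t(z)=\min_b\{zP(b)+\sum_{s\le t}g_s(b)\}$ and $V=V_T$. Then $V_0=0$ and $V_t(z)\ge V_{t-1}(z)+g_t(b_t)$. Evaluating the formula for $\rho$ at $b_T$ and using $b_t\le b_T$,
$$\rho(\Pi^z)\le P(b_T)+\sum_tg_t(b_t)\le P(b_T)+V(z).$$
The function $V$ is concave and Lipschitz, and $P(b_T)$ is a supergradient at $z$. Thus $P(b_T)=V'(z)$ for almost every $z$, and
$$\mathbb E\rho(\Pi^z)\le\frac1{e-1}\int_0^1\big(e^zV(z)\big)'dz=\frac{eV(1)-V(0)}{e-1}.$$
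Since $V(0)\ge0$ and $V(1)\le\rho(G^{\mathbf a})$ for every $\mathbf a$, the planner is $(\frac e{e-1},0)$-competitive. Apply Theorem 1.

*Lower bound.* We embed the classical ski-rental instance. Let $n=\ln(1/\alpha)$, and fix $b\in(0,1)$ with $bn\le1$. Rescale time so that the horizon has length $n$. Rounding to whole rounds causes errors $o(1)$, which we omit.

Let $\Theta$ be the minimum of $n$ and a standard exponential variable. Before time $\Theta$, arm 1 has constant loss $b$ and arm 2 has Bernoulli$(\alpha bn)$ loss. Afterwards both losses are 0. Then $\rho_0^\star\le b\min(1,\Theta)$, whose mean is at most $b(1-1/e)$.

Let $\xi$ be the time at which the learner would have pulled arm 1 in $\alpha T$ rounds had no change occurred. Set $\xi=n$ if this never happens. Then $\xi$ is independent of $\Theta$. The law $\bar F_T$ has mass at least $\alpha b(\min(\xi,\Theta)-\alpha n)$ at 1. If $\Theta>\xi$, it also has mass at least $\alpha$ at $b$. Hence
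$$\mathrm{CVaR}_\alpha(\bar F_T)\ge b(1-b)\big[\mathbb I\{\Theta>\xi\}+\min(\xi,\Theta)-\alpha n\big].$$
Given $\xi$, the first two terms in the bracket have total mean 1 if $\xi<n$, and $1-\alpha$ if $\xi=n$. By (1), every weakly attainable $c$ therefore satisfies
$$c\,(1-1/e)\ge(1-b)(1-\alpha-\alpha n).$$
Let $b\to0$. ∎

#### 5) Proof of Theorem 5

*There are few profiles.* First-order optimality of $z^\circ$ gives $\sum_jq_j/z_j^\circ\le m$ whenever $q\ge0$ and $N(q)\le1$. So the integers $q_j/(kz_j^\circ)$ that define a profile sum to at most $m/k$. The number of profiles is therefore at most $(m+1)^{m/k}\le e^k$.

Rounding coordinates down shows that every nonnegative vector of norm at most 1 is dominated by a profile. Also, the coordinatewise maximum of at most $R$ profiles has norm at most $k+R$, because they share the term $kz^\circ$.

*Cost of a stage.* The recorded load always satisfies $\Psi(Y)\le2m$, so $Y_j\le\Lambda:=10\ln(2m)$. Let $\bar z$ be the coordinatewise maximum of the profiles sampled in the stage. Let $\mu$ be $1/T$ times the sum of the laws played in it. At most $R$ of its rounds are unrecorded, and $\lambda\ge1/(\alpha T)$. Therefore
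$$\frac1{s_j}\int(x-\lambda\bar z_j)_+\,d\mu\le\lambda\bar z_j\Lambda+\lambda R.$$
In the formula for $C_j(\Pi^\omega)$ from Example 1, take $b$ to be the sum of $\lambda\bar z_j$ over all stages started. With (5), this gives
$$\rho(\Pi^\omega)\le\big[(1+\Lambda)(k+R)+R\big]\sum_{\text{stages started}}\lambda.\tag{8}$$

*Large guesses are rarely exhausted.* Fix the input and a sequence $\mathbf a$. We claim that a stage with $\lambda\ge2\rho(G^{\mathbf a})$ completes all $R$ epochs with conditional probability at most $1/4$.

By (5), some profile $z^\star$ has $C_j(G^{\mathbf a})\le\lambda z_j^\star$ for all $j$. Any minimizing threshold in the formula for $C_j(G^{\mathbf a})$ is at most $\lambda z_j^\star$. So the loads $y_t^\star=y_t(z^\star,a_t)$ satisfy
$$\sum_{t=1}^Ty_{t,j}^\star\le1\quad\text{for every }j.\tag{9}$$

Suppose that the weight of $z^\star$ is halved in an epoch. Let $\pi_j=(10/9)^{Y_j^0}$ at the start of that epoch. Let $\pi'$ be the corresponding vector in the simulation of $z^\star$, just before its failing round. Then $\pi'\ge\pi$ and $\sum_j(\pi_j'-\pi_j)\le m/R$.

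We have $(10/9)^y\le1+y/9$ for $y\in[0,1]$, and the simulation could have chosen $a_t$. So each simulated round, including the failing one, raises $\Psi$ by at most $\langle\pi',y_t^\star\rangle/9$. Using (9),
$$\frac mR<\frac19\Big(\sum_{t\in\text{epoch}}\langle\pi,y_t^\star\rangle+\frac mR\Big).$$
The sum therefore exceeds $8m/R$.

The vectors $\pi$ increase from one epoch to the next, and their coordinates sum to at most $2m$. By (9), these sums total at most $2m$ over the stage. So the weight of $z^\star$ is halved at most $R/4$ times, and the total weight stays at least $2^{-R/4}$.

Given the past at the start of an epoch, the failing times of all profiles are deterministic, possibly infinite. Of two independent samples from the weights, the second fails strictly later than the first with probability at most $1/2$. Hence the total weight after the epoch, multiplied by the indicator that the epoch is completed, has conditional mean at most $3/4$ of the total weight before. It follows that
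$$\mathbb P(\text{all }R\text{ epochs are completed})\le e^k\,2^{R/4}(3/4)^R\le e^{k-R/10}<1/4.$$
This proves the claim.

Let $\lambda^\star\le4\rho(G^{\mathbf a})+1/(\alpha T)$ be the first guess that is at least $2\rho(G^{\mathbf a})$. By the claim, the sum in (8) has mean at most $3\lambda^\star$. The bracket in (8) is $O(\sqrt m\ln^{3/2}(2m))$. Theorem 1 with $L=1/\alpha$ gives the upper bound.

*Lower bound: the risk measure.* Now let $k\ge2$ be an integer and $d=64k^2$. For $u\in[d]$, put $x_u=k^{u-d}$ and $\sigma_u=k^{-2u}$. Define
$$\Gamma(F)=\sum_{u=1}^d\mathrm{CVaR}_{\sigma_u}(F)/x_u.$$
If $\alpha\le k^{-2d}$, a positive multiple of $\Gamma$ is a spectral member $\rho$ of $\mathcal R_\alpha$.

For $E\subseteq[d]$, let $F_E$ put mass $k\sigma_v$ at $x_v$ for each $v\in E$, and the remaining mass at 0. This is possible because $\sum_vk\sigma_v\le1$. We have
$$\Gamma(F_E)\le\sum_{v\in E}\sum_u\frac{x_v}{x_u}\min\Big(1,\frac{k\sigma_v}{\sigma_u}\Big)\le\sum_{v\in E}\Big(\sum_{u\ge v}k^{v-u}+\sum_{u<v}k^{1+u-v}\Big)\le4|E|.$$

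*Lower bound: the arms.* There are sets $E_h\subseteq[d]$ of size at most $k$, indexed by $h\in\{0,1\}^k$, such that the sets with any $j\le k$ distinct indices cover at least $jk/2$ points.

To see this, form each set from $k$ independent uniform draws. If $j$ given sets cover fewer than $jk/2$ points, then more than half of their $jk$ draws repeat an earlier one. This has probability at most $2^{jk}64^{-jk/2}=4^{-jk}$. A union bound gives total failure probability at most $\sum_{j\ge1}2^{jk}4^{-jk}<1$.

Take these indices as arms. Draw $h^\star$ uniformly, and use $k$ phases of equal length. In phase $i$, an arm $h$ is *alive* if it agrees with $h^\star$ on the first $i-1$ bits. It has law $F_{E_h}$ if alive and $F_{[d]}$ otherwise. The fixed arm $h^\star$ has $\Gamma\le4k$.

*Lower bound: the learner.* Let $f_i(v)$ be the fraction of phase $i$ in which the pulled law has an atom at $x_v$. Then $\bar F_T$ has mass $\sigma_v\sum_if_i(v)$ at $x_v$, so
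$$\Gamma(\bar F_T)\ge\sum_v\min\Big(1,\sum_if_i(v)\Big).$$
Let $h^i$ be the arm pulled at an independent uniform round of phase $i$. By a union bound, the right side is at least the conditional expected number of points $x_v$ charged by the laws pulled at these $k$ rounds.

Call phase $i$ *wrong* if $h^i$ and $h^\star$ differ in bit $i$. This has probability $1/2$, since that bit does not affect the first $i$ phases. If some $h^i$ is not alive in its phase, all $d$ points are charged. Otherwise the arms $h^i$ of the wrong phases are distinct, because each later arm agrees with $h^\star$ on the earlier bits. In both cases, the number of points charged is at least $k/2$ times the number of wrong phases.

Thus $\mathbb E\Gamma(\bar F_T)\ge k^2/4$, and (1) gives $\kappa(\rho)\ge k/16$. The largest $k$ with $k^{-128k^2}\ge\alpha$ has order $\sqrt{m/\ln(2m)}$. If no $k\ge2$ qualifies, then $m$ is bounded and $\kappa\ge1$ suffices. ∎

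#### 6) Proof of Theorem 6

*Upper bound.* Fix $t$ and $x$, and let $M=\max_aG_{a,t}(x)$. If $v\le M$, the selected arm has $v$-quantile at most $x$, so its CDF at $x$ is at least $v$. Integrating against the density of $v$,
$$\sum_ap_{t,a}G_{a,t}(x)\ge\frac{(M-r)_+}{\ln(1/r)}.$$
Averaging over $t$ gives $\Pi\ge(G^{\mathbf a}-r)/\ln(1/r)$ pointwise, for every $\mathbf a$.

Take $\mathbf a$ attaining $v_S^\star$, and let $Q=(F^{\mathbf a}-r)/\ln(1/r)$. Since $\ln(1/r)\ge\beta$, (4) gives $\mathbb E\|(Q-\widehat F_T)_+\|_1\le2\varepsilon_S/\beta$.

On $[v_S^\star,1]$ we have $F^{\mathbf a}\ge1-\alpha$, so $Q\ge r$. On the event in the theorem, $v_S^\star+\delta<1$ and $\widehat F_T<r-\delta$ throughout $[v_S^\star,v_S^\star+\delta]$. Then $\|(Q-\widehat F_T)_+\|_1\ge\delta^2$, and Markov's inequality gives the bound.

*Lower bound.* Choose $r_1$ with $r<r_1<1-\beta'$. A variable on $[r_1,1]$ with $\mathbb P(V\ge v)=r_1/v$ has mean $r_1+r_1\ln(1/r_1)>1-\alpha$. Rounding it down to a fine grid gives values $v_1<\dots<v_J$ and a random index $I\in[J]$ such that
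$$\mathbb Ev_I>1-\alpha,\qquad v_j\,\mathbb P(I\ge j)\le r_1\quad\text{for all }j.$$

Let $I_1,\dots,I_n$ be independent copies of $I$. Put $x_i=\sum_{l\le i}I_l(J+1)^{-l}$, with $x_0=0$, and $\delta=(J+1)^{-n}$. Use $n$ equal phases and arms indexed by $h\in[J]^n$. In phase $i$, arm $h$ has loss
$$x_{i-1}+h_i(J+1)^{-i}\ \text{ with probability }v_{h_i},\qquad 1\ \text{ otherwise}.$$
All losses are multiples of $\delta$, and $x_n<1$. The first value is at most $x_n$ exactly when $h_i\le I_i$.

At $x_n$, the pooled CDF of the fixed arm $(I_1,\dots,I_n)$ equals $\frac1n\sum_iv_{I_i}$. Let $f_i(j)$ be the fraction of phase $i$ in which the learner pulls an arm with $h_i=j$. Then
$$\bar F_T(x_n)=\frac1n\sum_{i=1}^n\sum_jf_i(j)\,v_j\,\mathbb I\{j\le I_i\}.$$
The index $I_i$ is independent of the history through phase $i$. So the $i$-th inner sum, which lies in $[0,1]$, has conditional mean at most $r_1$.

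By the Hoeffding and Azuma inequalities, we can fix $n$, independently of the learner and of $T$, so that with probability at least $0.95$,
$$v_0^\star\le x_n\qquad\text{and}\qquad\bar F_T(x_n)\le\tfrac12(r_1+1-\beta').$$
Apply (1) conditionally on the environment. For large $T$, with probability at least $0.9$, both $v_0^\star\le x_n$ and $\widehat F_T(x_n)<1-\beta'$ hold. Then $\mathrm{VaR}_{\beta'}(\widehat F_T)\ge x_n+\delta\ge v_0^\star+\delta$. By averaging, some fixed value of $(I_1,\dots,I_n)$ gives this event probability at least $0.9$. ∎

## V. Numerical Illustration

The table evaluates the closed-form bounds at common tail levels. It involves no simulation.

| $\alpha$ | CVaR ratio of the per-round optimum in Remark 1, as $b\to1$ | $\kappa(\mathrm{CVaR}_\alpha)$ | $\beta(\alpha)$ |
|---|---|---|---|
| 0.05 | 20 | between 1.26 and 1.59 | 0.299 |
| 0.01 | 100 | between 1.49 and 1.59 | 0.138 |
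| 0.001 | 1000 | between 1.56 and 1.59 | 0.044 |

For example, as $T\to\infty$, a learner can keep its 86th percentile of loss at or below the best arm's 99th percentile, up to a vanishing error. No learner can guarantee this for its 87th percentile, even when it knows the current law of every arm.

## VI. Limitations & Future Work

*a) Remaining gaps:* Theorem 4 determines the price of CVaR only in the limit $\alpha\to0$. The two bounds of Theorem 5 differ by a factor of order $(\log\log\frac1\alpha)^2$. The lower bounds of Theorems 5 and 6 use many arms, so better guarantees may hold for small $A$.

*b) Rates and computation:* We do not claim that the additive term $\varepsilon_S$ is optimal. Its best tuning uses $S$. The choice $\gamma=T^{-1/3}$ gives $\varepsilon_S=O(A\sqrt{S+1}\,T^{-1/3}\log T)$ for all $S$ at once. We make no claim of computational efficiency.

*c) Modeling:* The environment is oblivious. A multiplicative price also depends on the origin of the loss scale, which we placed at the smallest possible loss. Theorems 3 and 6 do not depend on that choice.
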